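# Learning Disappearance Times: Iterated Announcements beyond Regular Disappearance Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stan and Lin verify iterated public announcements over parameterized systems by learning the order in which states disappear. Their procedure terminates exactly when this order is regular, which already fails for the muddy children puzzle. We learn instead the *time* at which each state disappears, as a weighted automaton, together with the order between *nearby* states only. Our procedure terminates exactly when the time is a rational series and the lag between nearby states is ℕ-rational. It then asks a number of queries polynomial in the sizes of the learned automata. The condition holds whenever the order is regular, and it also holds for the unbounded muddy children puzzle without symmetry reduction. It holds, moreover, whenever the time is rational, the local order is regular, and the gaps between consecutive times of nearby states are o(n²). No sound procedure keeps this last guarantee if either of the first two assumptions is dropped, or if o(n²) is relaxed to O(n²). A second procedure handles iterations that are Presburger-definable from counters of bounded local variation, including some whose limit is not regular.

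## 1 Introduction

In the muddy children puzzle, each child sees every forehead but its own. A world is a word over {m, c}. After the father has said that somebody is muddy, it is announced again and again that no child knows that it is muddy. The k-th announcement eliminates the worlds with exactly k letters m. We would like a model checker to discover and certify this for all numbers of children at once.

Stan and Lin [13] approach such questions by regular model checking. They introduce the logic PPAL and its extension PPAL\* by iterated announcements, and show that model checking the latter is undecidable. Their main positive result concerns the *disappearance relation*, where s ≼ t means that s is eliminated no later than t. They learn this relation with Angluin's L\* algorithm, and their procedure terminates if and only if the relation is regular on words of equal length [13, §5.3].

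For the muddy children, ≼ compares the numbers of m's in two arbitrary words, so it is not regular. The puzzle is solved in [13] only after the model and the formula have been rewritten by hand, using the symmetry between the children. Yet the elimination time is computed by a two-state weighted automaton. Furthermore, a child only ever compares worlds that differ in one letter, and on such pairs ≼ is regular. We turn these two observations into a general method.

**Summary of Results.** A *window* W assigns to each state a set of states on which its survival may depend. For a PPAL formula, a window can be computed from the modal depth. We consider three objects: the disappearance time τ, the restriction ≼_W of ≼ to states sharing a window, and the lag λ, which is the positive part of the time difference between such states.

Our main result (Theorem 5.3) is a learning procedure that terminates if and only if τ is rational and λ is ℕ-rational. It applies to every operator allowed in [13]. Theorem 5.4 shows that it terminates in each of the following cases:

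- **(a)** ≼ is regular on words of equal length. For the largest window this is also necessary, so the termination criterion of [13] is a special case of ours.
- **(b)** τ is rational, λ is bounded, and the set of surviving states is regular.
- **(c)** τ is rational, ≼_W is regular, and consecutive times within a window differ by o(n²) on states of length n.

On termination, we can compute the satisfaction set of {φ!}\*ψ for closed PPAL formulas φ and ψ, provided the window is chosen for both (Corollary 5.5). Case (b) covers the muddy children as they stand, and also variants with no permutation symmetry (§6).

Case (c) is sharp. No sound semi-algorithm terminates on all instances obtained by dropping the rationality of τ, by dropping the regularity of ≼_W, or by allowing quadratic gaps (Theorem 4.1). This holds for one fixed formula on S5 structures.

Finally, Theorem 5.6 treats iterations that are Presburger-definable from counters whose variation on windows is bounded. There the set of surviving states need not be regular.

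## 2 Preliminaries

**Automata background.** All relations between words are length-preserving. We identify a relation with the language of its synchronous products s⊗t, and write P(s) = {t : (s,t) ∈ P}. Regular relations include the lexicographic order and are effectively closed under first-order definitions [4].

A series f : Γ\* → ℚ is *rational* if f(w) = αμ(w)β, where α and β are rational vectors and μ is a morphism into square rational matrices. The least possible matrix size is its *dimension*. The series is *ℕ-rational* if all entries can be taken in ℕ. We use the following standard facts [3].

- **(F1)** Both classes contain the indicator 1_L of each regular language L. They are effectively closed under sums, pointwise products, adding a track, and summing out a track. In particular, s ↦ |P(s)| is ℕ-rational for regular P. Rational series are also closed under differences.
- **(F2)** Equality of rational series is decidable. Distinct series of dimensions d and d′ differ on a word of length less than d+d′. The support of an ℕ-rational series is effectively regular.
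- **(F3)** A rational series with finitely many values has effectively regular level sets.

A *counter* is an integer linear combination of indicators of regular languages and of functions counting the positions that satisfy an MSO formula with one free variable.

- **(F4)** An integer-valued rational series with |f(w)| = o(|w|²) is a counter.

This goes back to Schützenberger [12]. Such a series has a representation over ℤ [3]. It is then ℤ-polyregular by [6, Theorem II.20], and one free variable suffices by [6, Theorem III.3].

**Lemma 2.1.** *(i) If H is a tuple of counters and L is regular, then H(L) is effectively Presburger-definable. (ii) A nonnegative counter is ℕ-rational.*

*Proof.* Fix a counter. Choose a morphism η into a finite monoid that recognizes its languages, and such that the truth of each of its formulas at a position depends only on the letter there and on the images of the prefix and the suffix. Consider the automaton with transitions (p, η(a)q) → (pη(a), q) on the letter a, initial states (1,q) and final states (p,1). It has exactly one accepting run on each word. With suitable integer weights on initial states and transitions, the counter is the sum of the weights along this run.

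For (i), take the product of these automata with a DFA for L. Then apply Parikh's theorem [11] to the accepting sequences of transitions.

For (ii), trim the automaton. It has no negative cycle, since pumping one would give a negative value. Let π(q) be the least weight of a path from an initial state to q, initial weight included. Add π(p)−π(q) to each transition p → q, subtract π(q) from the weight of each initial state q, and give each final state q the weight π(q). All weights are now nonnegative, and accepting runs keep their totals.

Now take two copies of the automaton. Let a run switch from the first copy to the second exactly once, at the start, on a transition, or at the end, with multiplicity equal to the weight there. This is a representation over ℕ. ∎

**Announcements.** We recall the setting of [13]. A *regular Kripke structure* M has a state set S ⊆ Σ\* and a reflexive accessibility relation for each agent i < |s|. The triples (s,i,t) in these relations form a regular relation, with i written as a marked position. The structure is *S5* if all accessibility relations are equivalences.

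PPAL formulas are built from propositions p_i, which are read off the i-th letter, and from the index constraints i=0, i=j+k and i%k=0. The connectives are the Boolean ones, ∃i, the modality ⟨i⟩ with dual [i], and the announcement {φ!}ψ. Constants may be used as indices. The formula {φ!}ψ holds if φ fails, or if ψ holds after restriction to the states satisfying φ. The PPAL\* formula {φ!}\*ψ holds if, for some k ≥ 0, the formula with k successive announcements of φ followed by ψ holds.

**Operators.** As in [13, §5], we work with a regular set S ⊆ Σ\* and an operator F on its subsets, with F(X) ⊆ X, such that:

- **(A1)** F(X ∩ Σⁿ) = F(X) ∩ Σⁿ for all X and n;
- **(A2)** for each alphabet Γ and regular P ⊆ Γ\*×S, the relation {(v,s) : s ∈ F(P(v))} is regular and computable.

For a closed PPAL formula φ, let F_φ(X) be the set of states satisfying φ in M restricted to X. This operator satisfies (A1) and (A2) [13, §5.4].

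Put S₀ = S, S_{k+1} = F(S_k) and S_∞ = ⋂_k S_k. For s ∈ S, let

$$T(s)=\min\{k : s\notin S_k\}\in\{1,2,\dots,\infty\}.$$

Then s ≼ t means T(s) ≤ T(t), and s ≺ t means T(s) < T(t). We write L_≼ for the restriction of ≼ to words of equal length.

## 3 Our Framework

### 3.1 Windows

**Definition 3.1.** A *window* for F is a regular reflexive relation W on S such that, for all s ∈ S and X ⊆ S,

$$s\in F(X)\iff s\in F(X\cap W(s)).$$

Two states are *neighbours* if they lie in a common set W(s). We write D for this regular relation.

By (A1), every operator has the *full window* W(s) = S ∩ Σ^{|s|}. Announcements usually have much smaller ones. Let the *depth* of a PPAL formula be its modal depth, where depth({φ!}ψ) = depth(φ) + depth(ψ). Let B_ρ(s) be the set of states reachable from s in at most ρ steps of arbitrary agents.

**Lemma 3.2.** *If ρ ≥ depth(φ), then B_ρ is a window for F_φ.*

*Proof.* The relation B_ρ is first-order definable, hence regular. We show by induction on φ, for every valuation of the indices, that the truth of φ at s ∈ X in M restricted to X depends only on X ∩ B_{depth(φ)}(s).

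Atoms, Boolean connectives and quantifiers are immediate. A modality moves by one step. For {φ₁!}φ₂, the truth of φ₂ depends on which states of B_{depth(φ₂)}(s) survive the announcement. The survival of each of them depends on a further ball of radius depth(φ₁). ∎

### 3.2 Times, Lags and Gaps

Fix a window W, and let Y = S ∖ S_∞ be the set of states that disappear.

**Definition 3.3.**

- The *disappearance time* is the series τ equal to T on Y and to 0 elsewhere.
- The *local order* ≼_W is ≼ ∩ D.
- The *lag* λ(t⊗u) is max(T(u)−T(t), 0) if t,u ∈ Y are neighbours, and 0 otherwise.
- The *gap* γ(n) is the largest difference between two consecutive finite values taken by T on a set W(s) with |s| = n. It is 0 if there are no such values.

For t ∈ W(s), let U(s,t) = {u ∈ W(s) : t ≼ u}. This set is determined by the local order.

**Lemma 3.4.** *Let s ∈ S and t ∈ W(s).*

1. *If 2 ≤ T(s) < ∞, then some state of W(s) has time T(s)−1.*
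2. *If T(t) is finite, then U(s,t) = W(s) ∩ S_{T(t)−1}. Otherwise U(s,t) = W(s) ∩ S_k for all large k. Every nonempty set W(s) ∩ S_k equals U(s,t′) for some t′ ∈ W(s).*
3. *s ∈ S_∞ if and only if s ∈ F(U(s,s)).*

*Proof.* For (1), let k = T(s). The state s belongs to F(S_{k−2}) but not to F(S_{k−1}), so these two stages differ on W(s). The equalities in (2) follow from the definitions and the finiteness of W(s). For the last claim of (2), take t′ of least time in W(s) ∩ S_k. Item (3) follows from (2) with t = s. ∎

## 4 Limits of Regular Model Checking of PPAL\*

We first show which termination guarantees are impossible. A semi-algorithm is *sound* if it never gives a wrong answer on any regular S5 structure.

**Theorem 4.1.** *There are fixed closed PPAL formulas χ and φ, with φ of depth 3, for which the following holds. Let θ be χ ↔ {φ!}\*⊥, and consider F_φ with the window B₃. For each class below, no sound semi-algorithm for "θ holds in every state" terminates on all regular S5 structures of the class:*

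1. *λ is bounded and ℕ-rational, and ≼_W is regular;*
2. *τ is rational and τ(s) = O(|s|);*
3. *τ is rational, τ(s) = O(|s|²), and ≼_W is regular.*

*Proof.* For each class, we turn a two-counter machine into a structure in which θ holds everywhere if and only if the machine does not halt. In the non-halting case, the structure will belong to the class. A semi-algorithm as in the statement would therefore make non-halting recursively enumerable, contradicting [10].

**Runs.** Let K be the regular set of words c₀t₁c₁…t_k c_k, with k ≥ 1, such that:

- t₁…t_k is a path of instructions from the initial to the final control state;
- c_j ∈ x⁺y⁺ and c₀ = xy, where a block of length v+1 encodes the value v;
- if t_j is a zero test, then the tested block of c_{j−1} has length one.

Each step j and each of the two registers give a *check* i, named by the first position of that register's block in c_j. Let A_i consist of the positions of the register's block in c_{j−1}, together with the position of t_j if t_j increments the register. Let A′_i consist of the positions of its block in c_j, together with the position of t_j if t_j decrements it.

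These sets are nonempty, membership in them is regular, and Σ_i(|A_i|+|A′_i|) ≤ 2|w|. Call w ∈ K *balanced* if |A_i| = |A′_i| for all checks i. The machine halts if and only if some word is balanced.

**Structures.** A *cell* is a word w ∈ K with boundedly many marked positions and a tag from a finite set. Each construction uses a regular set of cells and a regular partial injection `next` on it. A cell z gives two states, z^in and z^out. Agent 0 confuses z^in with z^out, and agent 1 confuses z^out with next(z)^in.

In cases 2 and 3, the cells over w are divided into nonempty *timers*, and `next` is the lexicographic successor within a timer. We then add one *anchor* per timer and one *hub* per word w. Agent 1 confuses an anchor with the out-state of the last cell of its timer. The hub and the anchors of w form one class of agent 0.

There are no other confusions, so the structure is S5. It is regular, with all states over w written as words of length |w|. The type of a state is stored in its first letter, and is tested by the propositions `in`, `out`, `anc` and `hub` at index 0. Put χ = in ∨ out and

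$$\varphi=(\mathsf{in}\to\langle1\rangle\mathsf{out})\wedge(\mathsf{out}\to\langle0\rangle\mathsf{in})\wedge\Big(\mathsf{hub}\to\neg[0]\big(\mathsf{anc}\to\langle1\rangle(\mathsf{out}\wedge\neg\langle0\rangle\mathsf{in})\big)\Big).$$

On a maximal `next`-path z₁,…,z_ℓ, induction gives T(z_j^in) = 2j−1 and T(z_j^out) = 2j. Anchors and states on `next`-cycles survive forever. The anchor of a timer with ℓ cells satisfies ⟨1⟩(out ∧ ¬⟨0⟩in) in S_k exactly when k = 2ℓ−1. Hence a hub disappears if and only if all its timers have the same size. The formula θ holds everywhere if and only if there is no cycle and no hub disappears.

**Case 1.** The cells are the tuples (w,i,p,q) with p ∈ A_i and q ∈ A′_i. If neither p nor q is the last element of its set, `next` advances both. If both are last, it moves to the two first elements for the cyclically next check. Otherwise it is undefined. This map is injective, and it has a cycle over w exactly when w is balanced.

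If no word is balanced, all components are paths. Neighbours are then at some distance j ≤ 6 on a path, and their times differ by j. Being j steps further along a path is a regular relation. So λ is bounded and ℕ-rational, and ≼_W is regular.

**Case 2.** Let n = |w|. Use one timer with a cell for each position of w. For each check i, use a further timer indexed by the disjoint union of A_i and the complement of A′_i. Its size is n + |A_i| − |A′_i|. All sizes agree exactly when w is balanced.

If no word is balanced, τ vanishes on hubs and anchors. On any other state s, it counts the states up to s on the same path. This is a regular relation, because timers are ordered lexicographically. By (F1), τ is rational, and it is at most 4n.

**Case 3.** Use two timers, whose cells are tagged triples (i,p,q), of sizes

$$2\sum_i\big(|A_i|^2+|A'_i|^2\big)\qquad\text{and}\qquad 4\sum_i|A_i|\,|A'_i|.$$

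Both sizes are O(n²). The first exceeds the second by 2Σ_i(|A_i|−|A′_i|)², which is 0 if w is balanced and at least 2 otherwise.

Suppose that no word is balanced. Then τ is rational as in case 2. In a timer of size ℓ, the state at distance j ≥ 1 from the anchor has time 2ℓ−j+1. Neighbours on different timers, at distances j and j′ from their anchors, satisfy j+j′+1 ≤ 6, and so |j−j′| ≤ 3. Hence the one on the second timer always disappears strictly earlier. Within a timer the order is lexicographic, and hubs and anchors are maximal. Thus ≼_W is regular. ∎

## 5 Disappearance Time

Throughout this section, F satisfies (A1) and (A2), and W is a given window.

### 5.1 Unique Characterization

The characterization of ≼ in [13] relies on comparing all states of a given length. We compare only neighbours, and use a numerical clock to keep distant states synchronized.

Let R ⊆ D and f : Σ\* → ℚ be candidates for ≼_W and τ. Write t <_R u if tRu holds and uRt does not. Define

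$$U_R(s,t)=\{u\in W(s): tRu\},\qquad Y_R=\{s\in S: s\notin F(U_R(s,s))\},$$

$$E_R(s)=\{t\in W(s): t<_R s\}.$$

Let T′ be equal to f on Y_R and to ∞ on S ∖ Y_R.

**Proposition 5.1.** *(R,f) = (≼_W, τ) if and only if the following conditions hold.*

1. *f vanishes outside Y_R.*
2. *For all neighbours t and u, we have tRu if and only if T′(t) ≤ T′(u).*
3. *For all s ∈ S and t ∈ E_R(s), we have s ∈ F(U_R(s,t)).*
4. *Let s ∈ Y_R. If E_R(s) is empty, then f(s) = 1. If t ∈ E_R(s) and uRt for all u ∈ E_R(s), then f(s) = f(t)+1.*

*Proof.* Suppose that (R,f) = (≼_W, τ). Lemma 3.4(3) gives Y_R = Y, so T′ = T, and (1) and (2) follow. If T(t) < T(s), then s ∈ S_{T(t)} = F(S_{T(t)−1}), which gives (3) by Lemma 3.4(2). Condition (4) follows from Lemma 3.4(1).

Conversely, assume (1)–(4). By (2), a nonempty set E_R(s) has an R-greatest element, and all its elements belong to Y_R. So (4) gives:

> (∗) Every s ∈ Y_R either has T′(s) = 1, or has some t ∈ W(s) with T′(t) = T′(s)−1.

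There are finitely many words of each length, so repeated use of (∗) must stop at the value 1. Thus T′ takes its values in {1,2,…,∞}.

Put X_k = {s ∈ S : T′(s) > k}. Then X₀ = S, and we show that F(X_k) = X_{k+1}. Both sets are contained in X_k, so let s ∈ X_k. Choose t ∈ X_k ∩ W(s) with T′(t) least. By (2), X_k ∩ W(s) = U_R(s,t). Hence s ∈ F(X_k) if and only if s ∈ F(U_R(s,t)). There are three cases.

- **T′(t) < T′(s).** Then s ∈ F(X_k) by (3). Also T′(s) > T′(t) ≥ k+1, so s ∈ X_{k+1}.
- **T′(t) = T′(s) = ∞.** Then U_R(s,t) = U_R(s,s) and s ∉ Y_R. So s belongs to both sets.
- **T′(t) = T′(s) < ∞.** Then U_R(s,t) = U_R(s,s) and s ∈ Y_R, so s ∉ F(X_k). By (∗), either T′(s) = 1, or T′ takes the value T′(s)−1 on W(s). In the second case, the choice of t forces T′(s)−1 ≤ k. In both cases s ∉ X_{k+1}.

Therefore X_k = S_k for all k, that is, T′ = T. Conditions (1) and (2) now give f = τ and R = ≼_W. ∎

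### 5.2 Learning Procedure

**Lemma 5.2.** *There is a semi-algorithm that, given a regular R and a rational f, accepts if and only if (R,f) = (≼_W, τ) and λ is ℕ-rational.*

*Proof.* First check that R ⊆ D. By (A2), the set Y_R is effectively regular, and condition (3) of Proposition 5.1 is decidable. Conditions (1) and (4) state that certain rational series vanish on certain regular sets. They are decidable by (F1) and (F2).

Let P = {(t,u) ∈ Y_R×Y_R : t <_R u}, and let

$$g(t\otimes u)=1_P(t,u)\,\big(f(u)-f(t)\big).$$

Condition (2) is the conjunction of the following statements.

- Any two neighbours are R-comparable.
- If t and u are neighbours that are not both in Y_R, then tRu holds exactly when u ∉ Y_R.
- If t,u ∈ Y_R, tRu and uRt, then f(t) = f(u).
- g is positive on P.

The first three are decidable as before. For the fourth, enumerate all representations over ℕ, and stop on finding one that computes g and has support P. Each trial is decidable by (F2). Accept if all checks succeed.

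If the pair is accepted, it is correct by Proposition 5.1, and λ = g is ℕ-rational. Conversely, for the correct pair we have g = λ, with support P. So the enumeration succeeds whenever λ is ℕ-rational. ∎

We use two known learners.

- For a language with an m-state minimal DFA, L\* makes at most m hypotheses, each with at most m states [1].
- For a rational series of dimension d, the algorithm of Beimel et al. makes O(d+1) hypotheses, each of dimension O(d+1) [2]. Its membership queries ask for values of the series.

For both, the number of membership queries is polynomial in m or d, the alphabet size, and the length of the longest counterexample.

Our procedure runs the first learner with target ≼_W and the second with target τ. It answers their queries as follows.

- **Membership queries.** For a word of length n, iterate F on the finite set S ∩ Σⁿ until it stabilizes. By (A1), this gives T on all states of length n.
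- **Equivalence queries.** Wait until both learners have hypotheses R and f. Run the test of Lemma 5.2. In parallel, compare R and f with their targets on words of length 0, 1, 2, and so on. If the test accepts, return (R,f). If an error is found, pass it to the learner concerned, while the other learner keeps its hypothesis.

**Theorem 5.3.** *Let F satisfy (A1) and (A2), and let W be a window for F. The procedure terminates if and only if τ is rational and λ is ℕ-rational. In that case it returns ≼_W and τ, and S_∞ is regular and computable.*

*If it terminates, let m be the size of the minimal DFA of ≼_W, and let d be the dimension of τ. The procedure uses O(m+d) equivalence queries, and a number of membership queries polynomial in m, d and |Σ|.*

*Proof.* If the procedure terminates, Lemma 5.2 shows that its output is correct and that both conditions hold. Moreover, S_∞ = S ∖ Y_R.

Conversely, assume both conditions. By Lemma 3.4(1),

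$$Y=(S\setminus F(S))\ \cup\ \{u:\exists t\ \lambda(t\otimes u)>0\}.$$

This set is regular by (A2) and (F2). For neighbours t and u, we have t ≼ u if and only if u ∉ Y, or both t ∈ Y and λ(u⊗t) = 0. Hence ≼_W is regular.

Each target therefore lies in the class of its learner. A wrong pair is never accepted, and the search eventually refutes it. After O(m+d) refutations both hypotheses are correct, and the test of Lemma 5.2 accepts.

Each counterexample is a shortest one for the hypothesis it refutes. Its length is O(m+d) by (F2), applied to indicator series in the case of DFAs. This gives the bound on membership queries. ∎

The bounds concern queries, not running time. They are also stated in terms of m and d rather than the size of L_≼. Interleaving our procedure with that of [13] retains the guarantees of both.

### 5.3 Termination Criteria

**Theorem 5.4.** *The procedure terminates in each of the following cases.*

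- *(a) L_≼ is regular.*
- *(b) τ is rational, λ is bounded, and S_∞ is regular.*
- *(c) τ is rational, ≼_W is regular, and γ(n) = o(n²).*

*For the full window, it terminates if and only if (a) holds.*

*Proof.* In all three cases Y is regular. For (a) and (c), this follows from Lemma 3.4(3) and (A2). We verify the conditions of Theorem 5.3.

**(a)** Call v ∈ Y a *representative* if it is lexicographically least among the states with the same length and time. The representatives form a regular set. By Lemma 3.4(1), the finite times at each length form an initial segment of the positive integers.

Thus, for s ∈ Y, the value τ(s) counts the representatives v ≼ s of length |s|. For neighbours t,u ∈ Y, the value λ(t⊗u) counts the representatives v of length |t| with t ≺ v ≼ u. Both series are ℕ-rational by (F1).

**(b)** Consider the rational series equal to τ(u)−τ(t) on D ∩ (Y×Y) and to 0 elsewhere. It has finitely many values, so its level sets L_c are regular by (F3). Then λ is the finite sum Σ_{c>0} c·1_{L_c}.

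**(c)** Let C be the set of triples (s,v,v′) such that v ≺ v′ are the lexicographically least members of two consecutive ≼-classes of W(s) ∩ Y. This set is regular. The series

$$J(s\otimes v\otimes v')=1_C(s,v,v')\,\big(\tau(v')-\tau(v)\big)$$

is rational, takes values in ℕ, and is bounded by γ(|s|). By (F4) and Lemma 2.1(ii), it is ℕ-rational.

For neighbours t,u ∈ Y, let s be the lexicographically least state with t,u ∈ W(s). Telescoping gives

$$\lambda(t\otimes u)=\sum_{\substack{v,v'\in W(s)\\ t\preceq v,\ v'\preceq u}}J(s\otimes v\otimes v').$$

The conditions on (t,u,s,v,v′) define a regular relation. So λ is ℕ-rational by (F1).

Finally, ≼_W = L_≼ for the full window, so termination then implies (a). ∎

The three cases of Theorem 4.1 match the three assumptions of (c). Case 1 drops the rationality of τ. Case 2 drops the regularity of ≼_W. Case 3 allows γ(n) = O(n²).

In case 3, λ is still rational, since it is a difference of values of τ restricted to a regular set. Hence no sound procedure achieves Theorem 5.3 with "ℕ-rational" weakened to "rational".

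### 5.4 Application to PPAL\*

**Corollary 5.5.** *Let φ and ψ be closed PPAL formulas, let M be a regular Kripke structure, and let ρ be at least the depths of φ and ψ. Suppose that, for F_φ and the window B_ρ, the time is rational and the lag is ℕ-rational. Then the satisfaction set of {φ!}\*ψ is regular and computable.*

*Proof.* After k announcements, the formula holds at s if and only if s ∉ S_k or s ∈ F_ψ(S_k). By Lemma 3.2, B_ρ is also a window for F_ψ. By Lemma 3.4(2), the satisfaction set is therefore

$$Y\ \cup\ \{s\in S:\exists t\in B_\rho(s)\ \ s\in F_\psi(U(s,t))\}.$$

Theorem 5.3 computes Y and U, and (A2) for F_ψ completes the construction. ∎

### 5.5 Non-Regular Limits

A procedure that outputs a finite automaton for S_∞ cannot handle a non-regular limit. Windows also help in this situation.

Call (F,W) *semilinear* if there are a tuple H of r counters and a Presburger-definable set Π ⊆ ℤʳ×ℕ such that:

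- H(t)−H(s) is bounded over (s,t) ∈ W;
- S_k = {s ∈ S : (H(s),k) ∈ Π} for all k.

**Theorem 5.6.** *There is a semi-algorithm that terminates if and only if (F,W) is semilinear, and then returns such H and Π. Suppose that F = F_φ and W = B_ρ, where ρ is at least the depths of the closed PPAL formulas φ and ψ. Then the output allows us to decide whether {φ!}\*ψ holds in some state, and whether it holds in all states.*

*Proof.* Enumerate the triples (H,Π,b) with b ∈ ℕ. It suffices to decide whether a given triple is a witness with bound b.

A component h of H respects the bound if and only if the rational series ∏_{|c|≤b}(h(t)−h(s)−c) vanishes on W. This is decidable by (F2). Assume that all components do, and put E = {−b,…,b}ʳ. By (F3) and (A2), for each I ⊆ E the set

$$G_I=\big\{s\in S: s\in F(\{t\in W(s):H(t)-H(s)\in I\})\big\}$$

is effectively regular.

Let X_k = {s ∈ S : (H(s),k) ∈ Π}, and let I(x,k) = {e ∈ E : (x+e,k) ∈ Π}. The window property gives

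$$s\in F(X_k)\iff s\in G_{I(H(s),k)}.$$

Hence X_k = S_k for all k if and only if H(S)×{0} ⊆ Π and, for every I ⊆ E and all x,k with I(x,k) = I,

$$x\in H(G_I)\Rightarrow(x,k+1)\in\Pi,\qquad x\in H(S\setminus G_I)\Rightarrow(x,k+1)\notin\Pi.$$

By Lemma 2.1(i), this is a Presburger sentence, so it is decidable.

For the last claim, define G′_I like G_I, using F_ψ. A state s satisfies {φ!}\*ψ if and only if, for some k, either (H(s),k) ∉ Π or s ∈ G′_{I(H(s),k)}. So the satisfaction set and its complement are effectively finite unions of sets L ∩ H⁻¹(Q), with L regular and Q Presburger-definable. Such a set is empty if and only if H(L) ∩ Q is empty. ∎

The boundedness assumption cannot be dropped. In case 2 of Theorem 4.1, τ is itself a counter by (F4), and S_k is defined by "τ = 0 or τ > k".

## 6 Examples

In both examples Σ = {m,c}, and child i confuses the states that agree outside position i. We use the window B₁.

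### 6.1 Muddy Children without Symmetry Reduction

Fix r ≥ 1. The children stand in a row, and the father says that some r consecutive children are muddy. Thus S = Σ\*mʳΣ\*, and r = 1 is the classical puzzle. The repeated announcement is φ = ∀i ⟨i⟩¬m_i.

Let ν(s) be the sum of ⌊ℓ/r⌋ over the maximal blocks m^ℓ of s. Cleaning one child lowers ν by 0 or 1. If ν(s) > 0, then cleaning the r-th child of a long enough block lowers it by exactly 1. By induction, S_k = {s : ν(s) > k}. So τ = ν and S_∞ = ∅.

The series ν is rational, because it counts the muddy positions whose rank in their block is divisible by r. Neighbours differ in at most two letters, so λ ≤ 2. By Theorem 5.4(b), our procedure terminates and proves {φ!}\*⊥.

On the other hand, for a,b ≥ 1, the word (m,c)^{ra}(c,m)^{rb} belongs to L_≼ if and only if a ≤ b. So L_≼ is not regular, and the procedure of [13] diverges. Theorem 5.3 is therefore a strict extension of its termination guarantee.

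For r ≥ 2, the symmetry reduction of [13] is not available either. The states m^{2r}c and m^{2r−1}cm are permutations of one another, but their times are 2 and 1.

### 6.2 A Non-Regular Limit

Now the father says that some child is muddy and some child is clean. Let κ_i = [i]m_i ∨ [i]¬m_i. The repeated announcement is (∀i κ_i) ∨ (∀i ¬κ_i): either everybody knows their own state or nobody does.

Fix a length, and suppose that the remaining states are those whose number of m's lies in an interval [a,b]. The muddy children know their state exactly when this number is a, and the clean children exactly when it is b. So the announcement removes both ends of the interval if a < b, and removes nothing if a = b. It follows that

$$S_k=\{s\in S:\min(|s|_m,|s|_c)>k\ \text{ or }\ |s|_m=|s|_c\}.$$

The limit {s ∈ S : |s|_m = |s|_c} is not regular, so both learning procedures diverge. Theorem 5.6 applies with H(s) = (|s|_m, |s|_c).

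## 7 Related and Future Work

**Related Work.** The closest work is that of Stan and Lin [13]. The framework, the assumptions on F, and the plan of answering equivalence queries through a unique characterization are theirs. They also prove PPAL\* undecidable by a reduction from counter machines. Theorem 4.1 refines this to the classes bordering our guarantee, and its sum-of-squares device is standard. Undecidability of satisfiability for iterated announcements goes back to Miller and Moss [9].

Learning regular invariants and regular relations is an established technique in regular model checking [5,8]. Stan, Pommellet and Jacquot [14] recently developed a learner for a whole class of acceptable invariants. The certificates sought in these works are regular, whereas ours include a weighted automaton.

We use the learners of [1,2] and the growth results of [6,12] as black boxes. The reweighting in Lemma 2.1 is the classical one from shortest-path algorithms. Combining automata with Presburger constraints is the idea behind Parikh automata [7]. For symmetric systems, a Presburger counting abstraction is proposed as future work in [13]. Theorem 5.6 follows that suggestion, with bounded variation on windows in place of symmetry.

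**Future Work.** We have not implemented the procedures. The search for a representation over ℕ in Lemma 5.2 and the search in Theorem 5.6 are plain enumerations, and a practical tool would need to guide them. Our applications concern a single iteration with closed PPAL arguments, so nested iterations remain to be treated. It would also be interesting to find a single learnable class containing those of Theorems 5.3 and 5.6.

## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75(2), 1987.
2. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM* 47(3), 2000.
3. J. Berstel, C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.
4. A. Blumensath, E. Grädel. Finite presentations of infinite structures: automata and interpretations. *Theory of Computing Systems* 37, 2004.
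5. Y.-F. Chen, C.-D. Hong, A. W. Lin, P. Rümmer. Learning to prove safety over parameterised concurrent systems. FMCAD 2017. arXiv:1709.07139.
6. T. Colcombet, G. Douéneau-Tabot, A. Lopez. ℤ-polyregular functions. LICS 2023. arXiv:2207.07450.
7. F. Klaedtke, H. Rueß. Monadic second-order logics with cardinalities. ICALP 2003.
8. A. W. Lin, P. Rümmer. Regular model checking revisited. arXiv:2005.00990.
9. J. S. Miller, L. S. Moss. The undecidability of iterated modal relativization. *Studia Logica* 79, 2005.
10. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
11. R. Parikh. On context-free languages. *Journal of the ACM* 13(4), 1966.
12. M.-P. Schützenberger. Finite counting automata. *Information and Control* 5, 1962.
13. D. Stan, A. W. Lin. Regular model checking approach to knowledge reasoning over parameterized systems. AAMAS 2021. arXiv:2102.04361.
14. D. Stan, A. Pommellet, J. Jacquot. Automata learning with an incomplete but inductive teacher. arXiv:2602.21073, 2026.
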